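# Exact Uniformization by K-means with Many Clusters in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

K-means is widely believed to return clusters of similar sizes. Wu, Xiong, Chen and Zhou argued that it does so for every proximity function that fits it. We study this claim for globally optimal partitions of $n$ points with $d\gg n$ features. The noise is i.i.d. subgaussian, the class means are spread over many features, and the distance is a smooth separable K-means distance, with $d=o(n^3)$ unless it is Euclidean. A one-dimensional test divides these distances into two types. For the first type, which contains the squared Euclidean distance, we prove that uniformization is exact for every sufficiently large fixed $K$: below a separation threshold of order $\sqrt{dK/(n\log K)}$, every cluster receives a fraction $1/K+o(1)$ of every class. The optimum then carries no information about the classes, even when they are easy to recover. For a fixed class configuration, the threshold is sharp as $K\to\infty$. For the second type, which contains the generalized KL-divergence under bounded symmetric noise, all clusters but one have bounded size.

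## 1. Introduction

K-means can be run with any distance of the form $\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle$ with $\phi$ convex. Wu, Xiong, Chen and Zhou [21] called these functions *K-means distances*. They also argued that all of them have a *uniformization effect*: the cluster sizes are more even than the class sizes, especially when the class centroids are close. Their evidence was a Taylor expansion for two clusters, with the difference of the centroids held fixed, and experiments on data sets most of which have more features than objects. This leaves three questions. How uniform are the clusters? How close must the centroids be? Does the distance really play no role?

In this paper, we answer these questions for the global optimum, for large $K$, in a model with $n$ objects, $d\gg n$ features and independent noise. Consider first the squared Euclidean distance, and fix any $K$ above an absolute constant. We show that the class-by-cluster table of an optimal partition converges to the product of the class proportions and the uniform distribution (Theorem 3). The classes may have any fixed number and any fixed positive proportions. It is enough that their squared centroid distances be at most $\sqrt{dK/(n\log K)}$. Two classes of fixed proportions already become detectable at the much smaller order $\sqrt{d/n}$.

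In addition, we find the threshold at which this behavior ends, with its sharp constant as $K\to\infty$ (Theorem 4). At any fixed multiple of the threshold, the sizes remain nearly equal, and the optimum approximately solves a rate–distortion problem for the class centroids.

Finally, among smooth separable K-means distances, and for $n\ll d\ll n^3$, we determine exactly which ones behave in this way. All the others produce one giant cluster and $K-1$ clusters of bounded size (Theorem 1).

The main difficulty is exactness at fixed $K$. The objective is a spin glass whose optimal value has no known closed form, so separate estimates for balanced and unbalanced partitions cannot exclude a small imbalance. We compare the two unknown values directly (Theorem 2). The lower bound on $K$ that our proof needs is very large. We do not treat uniformization for small $K$, or the local optima reached by the two-phase iterations.

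## 2. K-means Distances in High Dimension

In this section, we describe the model, reduce it to a Gaussian problem, and separate the two types of distances.

Object $i\le n$ has a class $y_i\in\{1,\dots,r\}$ and features $x_{ij}=\mu_{y_ij}+\xi_{ij}$, $j\le d$. The numbers $r$ and $K\ge2$ are fixed while $n\to\infty$. We assume the following.

**(A1)** The $\xi_{ij}$ are independent copies of a subgaussian variable $\xi$ with mean $0$ and variance $1$. The class proportions converge to $w_1,\dots,w_r>0$.

**(A2)** We have $d/n\to\infty$, $\sum_i\mu_{y_i}=0$ and $\max_{y,j}|\mu_{yj}|=o(n^{-1/2})$. There are $m_1,\dots,m_r\in\mathbb R^r$ with $\sqrt{n/d}\,\langle\mu_y,\mu_{y'}\rangle\to\langle m_y,m_{y'}\rangle$.

**(A3)** The distance is generated by $\phi(x)=\sum_j f(x_j)$. On an interval containing all values of $\xi$ and of the $x_{ij}$, the function $f$ is convex with bounded derivatives of orders two to four, and $f''(0)>0$. Either $f$ is quadratic or $d=o(n^3)$.

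Without changing the optimal partitions, we take $f(0)=f'(0)=0$ and $f''(0)=2$. A *partition* $\mathcal S=(S_1,\dots,S_K)$ has nonempty clusters. As noted in [21], K-means maximizes

$$J(\mathcal S)=\sum_a J(S_a),\qquad J(S)=|S|\,\phi(\bar x_S),$$

where the bar denotes the average over $S$. We write

$$\rho=\sqrt{nd},\qquad L=\log K,\qquad \Theta_K=\sqrt{K/L}.$$

The letters $C,c$ denote positive constants.

**Definition 1.** *Let $g(s)=s\,\mathbb Ef(\bar\xi_s)$, where $\bar\xi_s$ is the mean of $s$ independent copies of $\xi$. The distance is **cohesive** if $g(s)\le1$ for all $s\ge1$, and **fragmenting** otherwise.*

**Lemma 1.** *We have $g(s)=1+O(1/s)$ and, uniformly in $S$,*

$$\mathbb EJ(S)=d\,g(|S|)+|S|\,\|\bar\mu_S\|^2+o(\rho).$$

*With probability tending to one, $J(S)-\mathbb EJ(S)$ is $O(\rho)$ for all $S$, and $o(\rho)$ for all $S$ with $|S|<\sqrt n$.*

**Proof:** The first claim follows from Taylor's formula, since the third and fourth moments of $\bar\xi_s$ are $O(s^{-2})$. Expanding around $\bar\xi_s$ gives

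$$s\,\mathbb Ef(t+\bar\xi_s)=g(s)+st\,\mathbb Ef'(\bar\xi_s)+st^2\big(1+O(s^{-1/2}+|t|)\big).$$

Sum this over the coordinates $t$ of $\bar\mu_S$, and note that $n\|\bar\mu_S\|^2=O(\rho)$. The middle term vanishes for quadratic $f$. Otherwise $\mathbb Ef'(\bar\xi_s)=O(1/s)$, so its sum is $O(\sqrt d\,\|\bar\mu_S\|)=O(d^{3/4}n^{-1/4})=o(\rho)$.

The $d$ terms $J_j(S)=|S|f(\bar x_{Sj})$ are independent and lie between $0$ and $C|S|\bar x_{Sj}^2$, so they are uniformly subexponential. Apply Bernstein's inequality with a union bound over $2^n$ sets, or over $e^{O(\sqrt n\log n)}$ small sets. □

Let $G_{ii'}$, $i,i'\le n$, be independent standard Gaussians, and put

$$\Gamma(S)=\frac1{|S|}\sum_{i,i'\in S}G_{ii'},\qquad H(\mathcal S)=\sqrt{n/2}\,\sum_a\Gamma(S_a).$$

Thus $\mathbb E\,\Gamma(S)\Gamma(S')=|S\cap S'|^2/(|S||S'|)$. The next lemma uses Lindeberg's method, as in [5].

**Lemma 2.** *For any deterministic nonempty families $\mathcal F_n$ of partitions and deterministic functions $b_n$,*

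$$\max_{\mathcal F_n}\Big[\frac{J-\mathbb EJ}{\rho}+b_n\Big]-\mathbb E\max_{\mathcal F_n}\Big[\frac{2H}{n}+b_n\Big]\to0\quad\text{in probability.}$$

**Proof:** Clusters smaller than $\sqrt n$ may be dropped from both random sums, by Lemma 1 and the same union bound for $\Gamma$. Let $T_j(\mathcal S)$ be the sum of $J_j-\mathbb EJ_j$ over the remaining clusters. Let $T_j'(\mathcal S)$ be the corresponding sum of $\sqrt2\,\Gamma_j$, where the $\Gamma_j$ are independent copies of $\Gamma$. Apart from the dropped clusters, $\sum_jT_j'$ has the law of $2\rho H/n$.

For $|S|\ge\sqrt n$, we have $J_j(S)-|S|\bar\xi_{Sj}^{\,2}\to0$ in $L^2$, uniformly. The covariance of two such squares is $2\,\mathbb E\Gamma(S)\Gamma(S')+O(n^{-1/2})$. Hence the covariances of $T_j$ and $T_j'$ differ by $o(1)$, uniformly.

Fix $M>0$, let $\beta=Mn/\rho\to0$, and set

$$F=\beta^{-1}\log\sum_{\mathcal F_n}\exp\beta\Big(\rho b_n+\sum_jT_j\Big).$$

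This is within $\rho L/M$ of the maximum. Feature $j$ contributes $\beta^{-1}\log\langle e^{\beta T_j}\rangle$, where $\langle\cdot\rangle$ is the Gibbs average formed without it. By the uniform subexponential bound, this contribution has bounded second moment, and its mean is

$$\tfrac\beta2\,\mathbb E\big[\langle T_j^2\rangle-\langle T_j\rangle^2\big]+O(\beta^2).$$

Replacing the $T_j$ by the $T_j'$ one at a time therefore changes $\mathbb EF$ by $o(d\beta)=o(\rho)$. The Efron–Stein inequality gives $\operatorname{Var}F=O(d)=o(\rho^2)$. Now let $M\to\infty$. □

**Theorem 1.** *Assume (A1)–(A3), and let the distance be fragmenting. For every $K\ge2$, with probability tending to one, every optimal partition has $K-1$ clusters whose sizes lie in the finite set $\arg\max g$.*

**Proof:** Since $g(s)\to1<\sup g$, the supremum is attained on a finite set, and all other values of $g$ are bounded away from it. By Lemma 1, $J(\mathcal S)/d=\sum_ag(|S_a|)+o(1)$ uniformly, with probability tending to one. The largest cluster always contributes $1+o(1)$. So each of the others must maximize $g$. □

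**Example 1.** The squared Euclidean distance has $g\equiv1$ and is cohesive. So is every distance with $f(x)\le x^2$, such as $f(x)=2\log\cosh x$.

**Example 2.** Let $\xi$ be bounded and symmetric, and shift the features by a constant $\alpha>\|\xi\|_\infty$. The generalized KL-divergence has $f(x)=2\alpha[(\alpha+x)\log(1+x/\alpha)-x]$. Its even Taylor coefficients from order two onward are positive, so $g(1)>1$ and it is fragmenting. The same holds for the Itakura–Saito distance. For global optima, therefore, uniformization does depend on the proximity function.

## 3. The Cost of a Non-uniform Partition

In this section, we prove the main inequality for the Gaussian objective $H$. Here the labeling is arbitrary, $w$ denotes its exact class proportions, $K$ is sufficiently large, and all constants are absolute.

**Definition 2.** *The **table** $P$ of a partition is the joint law of the class $Y$ and the cluster $A$ of a uniformly chosen object. We write $p$ for the law of $A$, $\pi^y$ for its law given $Y=y$, and $u$ for the uniform law on $\{1,\dots,K\}$. We put $M_n(P)=n^{-1}\mathbb E\max H$, where the maximum is over partitions with table $P$.*

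The quantity that we will control is

$$\mathrm{KL}(P\|w\otimes u)=\sum_yw_y\,\mathrm{KL}(\pi^y\|u)=I(Y;A)+\mathrm{KL}(p\|u).\tag{1}$$

### 3.1 Two Known Bounds

Take $0=\gamma_0\le\gamma_1\le\dots\le\gamma_k$ and variances $v_{ja}>0$. With independent standard Gaussians $Z_a$, define on $\mathbb R^K$

$$\Phi_k(h)=\max_ah_a,\qquad \Phi_{j-1}(h)=\frac1{\gamma_j}\log\mathbb E\exp\gamma_j\Phi_j\Big(\big(h_a+\sqrt{v_{ja}}Z_a-\tfrac12\gamma_jv_{ja}\big)_a\Big).\tag{2}$$

When $\gamma_j=0$, the step is a plain expectation.

The increments in (2) have the form $\langle s_a,Z\rangle-\gamma_j\|s_a\|^2/2$. Adding one vector $s$ to all the $s_a$ does not change $\Phi_{j-1}$. Indeed, $\Phi_j(h+t\mathbf 1)=\Phi_j(h)+t$, and the resulting exponential factor shifts $Z$ by $\gamma_js$, which cancels the cross terms. We call this *shift invariance*.

Let $\Pi$ be the projection orthogonal to $(\sqrt{p_a})_a$. Let $\zeta_a=\Pi e_a/\sqrt{p_a}$, where $e_a$ is the $a$th basis vector. Matrix norms in this section are Frobenius norms.

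**Lemma 3** (Guerra's bound). *Let $\gamma_1>0$ and $1=b_{0a}>b_{1a}>\dots>b_{ka}=0$, and put $v_{ja}=(b_{j-1,a}-b_{ja})/p_a$. For all $h^1,\dots,h^r\in\mathbb R^K$,*

$$M_n(P)\le\sum_yw_y\big[\Phi_0(h^y)-\langle\pi^y,h^y\rangle\big]+\frac14\sum_{j=1}^k(\gamma_j-\gamma_{j-1})\,\big\|\Pi\operatorname{diag}(b_{j-1})\Pi\big\|^2.\tag{3}$$

**Proof:** For two assignments $(a_i),(a_i')$ with table $P$, the covariance of $H$ is $\frac n2(1+\|R\|^2)$, where $R=n^{-1}\sum_i\zeta_{a_i}\zeta_{a_i'}^{\top}$. When the assignments coincide, $R=\Pi$.

We use Guerra's bound [13] for vector spins [19], at zero temperature. It states that, for $0=Q_0\preceq\dots\preceq Q_k=\Pi$,

$$\mathbb E\max\Big[H+\sum_i\tilde h^{y_i}_{a_i}\Big]\le\sum_i\tilde\Phi_0(\tilde h^{y_i})-\frac n4\sum_j\gamma_j\big(\|Q_j\|^2-\|Q_{j-1}\|^2\big).$$

Here $\tilde\Phi_0$ is given by recursion (2) with the increments replaced by $\langle\zeta_a,Z^{(j)}\rangle$, where $Z^{(j)}\sim N(0,Q_j-Q_{j-1})$. The deterministic fields $\tilde h$ play no role in the interpolation that proves this bound.

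Take $Q_j=\Pi-\Pi\operatorname{diag}(b_j)\Pi$ and $\tilde h^y_a=h^y_a-\frac12\sum_j\gamma_j\zeta_a^\top(Q_j-Q_{j-1})\zeta_a$. Since $\zeta_a-e_a/\sqrt{p_a}$ does not depend on $a$, shift invariance gives $\tilde\Phi_0(\tilde h^y)=\Phi_0(h^y)$. The terms subtracted from the fields total $\frac n2\sum_j\gamma_j\operatorname{tr}(Q_j-Q_{j-1})$. Completing the square and summing by parts gives (3). □

Now let $\gamma$ be a nonnegative nondecreasing step function, equal to $\gamma_j$ on $[t_{j-1},t_j)$, where $0=t_0<\dots<t_k=1$. Write $\Phi^\gamma$ for (2) with $v_{ja}=K(t_j-t_{j-1})$, and put

$$\mathcal P(\gamma)=\Phi_0^\gamma(0)+\frac{K-1}2\int_0^1\gamma(t)(1-t)\,dt,\qquad \mathcal E_K=\inf_\gamma\mathcal P(\gamma).$$

Call a partition *balanced* if its cluster sizes differ by at most one.

**Lemma 4** (Bates and Sohn). *We have $\liminf_n n^{-1}\mathbb E\max_{\rm balanced}H\ge\mathcal E_K$.*

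**Proof:** For equal cluster sizes, $\sqrt2H/K$ is the Hamiltonian of the Potts spin glass. Theorem 1.3 of [4] identifies the limit of $(\beta n)^{-1}\mathbb E\log\sum e^{\beta H}$ under the balance constraint. In our normalization, it is the infimum over $\gamma\le\beta$ of $\mathcal P(\gamma)$, with $\max_ah_a$ replaced by the larger function $\beta^{-1}\log\sum_ae^{\beta h_a}$. A vanishing tolerance in the constraint is immaterial, since $G$ has operator norm $O(\sqrt n)$. The free energy exceeds the normalized maximum by at most $L/\beta$. Let $\beta\to\infty$. □

### 3.2 The Shape of the Optimal Parameters

Suppose $\gamma_1>0$ and $k\ge2$. For $W\in[0,\infty)^K$, put

$$N(W)=\exp\gamma_1\Phi_1(\gamma_1^{-1}\log W),\qquad D(W)=\sum_aW_a-N(W).$$

Letting $W_a$ decrease to $0$ amounts to deleting coordinate $a$ from (2). For a probability vector $\pi$,

$$\Phi_0(\gamma_1^{-1}\log\pi)=\gamma_1^{-1}\log\big(1-\mathbb ED(W)\big),\qquad W_a=\pi_ae^{\sigma_aZ_a-\sigma_a^2/2},\quad\sigma_a^2=\gamma_1^2v_{1a}.\tag{4}$$

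The next lemma holds whatever the values of $\gamma_2,\dots,\gamma_k$. Write $\partial_a=W_a\,\partial/\partial W_a$ and $U_a=\min(W_a,\sum_{b\ne a}W_b)$.

**Lemma 5.**

1. $\max_aW_a\le N(W)\le\sum_aW_a$.
2. *$\partial_a\partial_bD\ge0$ for $a\ne b$, and $\sum_b\partial_a\partial_bD=\partial_aD$.*
3. $0\le\partial_aD(W)\le D(W)-D(W)|_{W_a=0}\le U_a$.
4. *Suppose that each $W_b$ is a constant multiple of $e^{\sigma_bZ_b}$, with $\mathbb EW_b\le2/K$ and $\sigma_b^2\ge3.2L$. Then $\mathbb E[U_a|Z_a|^i]\le C\sigma_a^iK^{-21/20}$ for $0\le i\le3$.*

**Proof:** Consider three properties of $e^{\gamma\Phi(h)}$: it is nondecreasing, it is submodular, and it lies between $\max_ae^{\gamma h_a}$ and $\sum_ae^{\gamma h_a}$. They hold for $\Phi=\max$. The averaging in (2) preserves them, because it preserves each $e^{\gamma h_a}$. Decreasing $\gamma$ also preserves them, because a power in $(0,1]$ is increasing, concave and subadditive. This proves part 1 and the inequality in part 2. The identity in part 2 expresses that $D$ is homogeneous of degree one. All derivatives exist, with at most exponential growth in $\log W$, by the Gaussian smoothing.

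Part 2 gives $W_a^2\,\partial^2D/\partial W_a^2=-\sum_{b\ne a}\partial_a\partial_bD\le0$. So $D$ is concave and nonnegative in $W_a\in[0,\infty)$, and hence nondecreasing. This gives the first two inequalities of part 3. The last follows from $N(W)\ge\max(W_a,N(W)|_{W_a=0})$ and part 1.

For part 4, use $U_a\le W_a^{3/4}(\sum_{b\ne a}W_b)^{1/4}$, as in Gallager's bound [9]. The second factor is independent of $Z_a$ and has mean at most $2^{1/4}$. The first has mean $(\mathbb EW_a)^{3/4}e^{-3\sigma_a^2/32}\le CK^{-21/20}$, and tilting by it shifts $Z_a$ by $3\sigma_a/4$. □

Put $\gamma_*=2\sqrt{L/(K-1)}$. If $\gamma$ equals $\gamma_1$ on $[0,0.9)$, we take $t_1=0.9$. Then (4) gives

$$\mathcal P(\gamma)=\frac{L+\log(1-\mathbb ED(W^0))}{\gamma_1}+\frac{(K-1)\gamma_1}4+\mathcal R,\qquad \mathcal R=\frac{K-1}4\sum_{j\ge2}(\gamma_j-\gamma_{j-1})(1-t_{j-1})^2,\tag{5}$$

where $W^0_a=K^{-1}e^{\sigma Z_a-\sigma^2/2}$ and $\sigma^2=0.9K\gamma_1^2$. In particular, the constant function $\gamma_*$ shows that

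$$\mathcal E_K\le\mathcal P(\gamma_*)\le2L/\gamma_*\le\sqrt{KL}.\tag{6}$$

**Lemma 6.** *For large $K$, the infimum $\mathcal E_K$ is unchanged if $\gamma$ is required to be constant on $[0,0.9)$ and to satisfy*

$$|\gamma_1/\gamma_*-1|\le CK^{-1/40},\qquad\gamma_1\mathcal R\le CK^{-1/20},\qquad\mathbb ED(W^0)\le\tfrac12.\tag{7}$$

**Proof:** *Step 1: a tangent inequality.* We use the control argument of [1, 14]. Take $p=u$, so that $\zeta_1,\dots,\zeta_K$ form a regular simplex in a space of dimension $K-1$, with $\|\zeta_a\|^2=K-1$. On this space, let $\Psi$ solve

$$\partial_t\Psi+\tfrac12\big(\Delta\Psi+\gamma\|\nabla\Psi\|^2\big)=0,\qquad\Psi(1,x)=\max_a\langle\zeta_a,x\rangle.$$

By the Cole–Hopf transform and shift invariance, $\mathcal P(\gamma)=\Psi(0,0)-\frac{K-1}2\int t\gamma\,dt$. This formula also defines $\mathcal P$ for nonnegative step functions that are not monotone.

Let $B$ be a Brownian motion, and let $dX=\gamma V_t\,dt+dB$ with $X_0=0$ and $V_t=\nabla\Psi(t,X_t)$. Then $V$ is a bounded martingale, and $V_1$ is a subgradient of $\Psi(1,\cdot)$ at $X_1$. Let $\Psi'$ be the solution for another step function $\gamma'\ge0$. Itô's formula and completion of the square give

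$$\Psi'(0,0)\ge\mathbb E\Big[\Psi\Big(1,B_1+\int\gamma'V\,dt\Big)-\frac12\int\gamma'\|V\|^2dt\Big],$$

with equality for $\gamma'=\gamma$. The subgradient and martingale properties then yield

$$\mathcal P(\gamma')-\mathcal P(\gamma)\ge\frac12\int_0^1(\gamma'-\gamma)\,q\,dt,\qquad q(t)=\mathbb E\|V_t\|^2-(K-1)t.\tag{8}$$

So $\mathcal P$ is convex. It is smooth in positive step values, and (8) identifies its gradient there.

*Step 2: a restricted minimizer.* Fix a nondecreasing step function $\tilde\gamma\ge0$. Let $\mathcal C$ be the set of nondecreasing functions with values in $[0,\max(\gamma_*,\sup\tilde\gamma)]$ that jump only at $0.9$ and at the later jumps of $\tilde\gamma$. It is compact and convex. Let $\gamma$ minimize $\mathcal P$ on $\mathcal C$. We show that $\gamma$ satisfies (7) and that $\mathcal P(\gamma)\le\mathcal P(\tilde\gamma)$.

Define

$$F(\gamma_1)=\gamma_1^{-1}\big(L+\log\mathbb E\max_aW^0_a\big)+(K-1)\gamma_1/4.$$

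This function is convex, by Step 1 with time horizon $0.9$. By (5), (6) and Lemma 5,

$$F(\gamma_1)+\mathcal R\le2L/\gamma_*,\qquad F(\gamma_*)\le2L/\gamma_*.$$

Write $\gamma_1=z\gamma_*$. If $z\ge0.99$, then $\sigma^2\ge3.2L$, so $1-\mathbb E\max_aW_a^0\le\sum_a\mathbb EU_a\le CK^{-1/20}$. Therefore

$$\gamma_*F(z\gamma_*)\ge L(z+1/z)-CK^{-1/20}\qquad(z\ge0.99).$$

At $z=0.99$ the right side exceeds $2L$, so convexity excludes $z\le0.99$. It follows that $L(z-1)^2/z+\gamma_*\mathcal R\le CK^{-1/20}$, and (7) holds.

*Step 3: $\int_0^tq\le0$ for $t\le0.9$.* Up to such a time $t$, the law of $X$ has density $\Lambda_t=\exp\gamma_1(\Psi(t,B_t)-\Psi(0,0))$ with respect to Wiener measure. By Girsanov's theorem, $\mathbb E\Lambda_t\log\Lambda_t=\frac12\gamma_1^2\int_0^t\mathbb E\|V\|^2$. So we must show that

$$\mathbb E\Lambda_t\log\Lambda_t\le z^2Lt^2.\tag{9}$$

Part 1 of Lemma 5 and (7) give $\Lambda_t\le2\bar\Lambda_t$, first at $t=0.9$ and then by conditioning, where

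$$\bar\Lambda_t=\frac1K\sum_a\exp\big(\gamma_1\langle\zeta_a,B_t\rangle-2z^2Lt\big).$$

Suppose first that $t\le0.2$. We have $\mathbb E\bar\Lambda_{0.2}^2\le K^{0.8z^2-1}+1\le2$. The variable $\Lambda_{0.2}$ is a function of $B_{0.2}$ that is invariant under the symmetries of the simplex, so its Hermite expansion has no linear term. Conditioning on time $t$ multiplies the squared norm of the degree-$i$ term by $(5t)^i$. Hence

$$\mathbb E\Lambda_t\log\Lambda_t\le\mathbb E(\Lambda_t-1)^2\le8(5t)^2,$$

which gives (9) for large $K$.

Suppose next that $0.2\le t\le0.9$. Under the density $\bar\Lambda_t$, the motion has drift $\gamma_1\zeta_a$ for a uniform index $a$. The corresponding term of $\bar\Lambda_t$ is $\exp(2z^2Lt-L+2z\sqrt{Lt}\,Z)$, with $Z$ standard Gaussian. The sum of the other terms has mean at most one. So, with $\ell=(2z^2t-1)_+L$, we have $\mathbb E\bar\Lambda_t(\log\bar\Lambda_t-\ell)_+=O(\sqrt L)$. Since $\Lambda_t\le2\bar\Lambda_t$,

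$$\mathbb E\Lambda_t\log\Lambda_t\le\ell+O(\sqrt L).$$

This gives (9), because $t^2-(2t-1)_+\ge0.01$ on this interval and $z\to1$.

*Step 4: conclusion.* Let $\gamma'\in\mathcal C$ equal $\tilde\gamma(0.9-)$ on $[0,0.9)$ and $\tilde\gamma$ afterwards. Optimality of $\gamma$ in $\mathcal C$ gives $\int(\gamma'-\gamma)q\ge0$. The function $\gamma'-\tilde\gamma$ is a nonnegative combination of indicators of intervals $[0,t)$ with $t<0.9$. So Step 3 gives $\int(\tilde\gamma-\gamma')q\ge0$. By (8), $\mathcal P(\tilde\gamma)\ge\mathcal P(\gamma)$. □

### 3.3 The Entropy Inequality

**Theorem 2.** *There are numbers $\eta_K=O(K^{-1/40})$ such that, for every sufficiently large $K$, every $n$, every labeling and every table $P$,*

$$2M_n(P)\le2\mathcal E_K-(1-\eta_K)\,\Theta_K\,\mathrm{KL}(P\|w\otimes u).$$

**Proof:** Take $\gamma$ as in Lemma 6. We apply Lemma 3 so that, for clusters of nearly average size, only the first step of the recursion depends on $p$.

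Put $\varepsilon_a=Kp_a-1$, and call $a$ *regular* if $|\varepsilon_a|\le0.01$. Let $c_a=Kp_a$ for regular $a$, and $c_a=1$ otherwise. Choose

$$b_{ja}=(1-t_j)c_a\quad(j\ge1),\qquad h^y=\gamma_1^{-1}\log\pi^y,$$

treating zero entries of $\pi^y$ as limits. For regular $a$, the variances $v_{ja}$ with $j\ge2$ are those of $\Phi^\gamma$, and

$$\sigma_a^2=K\gamma_1^2\Big(\frac1{1+\varepsilon_a}-0.1\Big)\in[3.2L,4L].$$

Fix a probability vector $\pi$. Put $\delta_a=K\pi_a-1$ and $\mathcal D=\mathrm{KL}(\pi\|u)+\mathrm{KL}(p\|u)$. Let $\mathcal A$ be the set of regular $a$ with $|\delta_a|\le0.01$. Since $(1+t)\log(1+t)-t\ge c\min(t^2,|t|)$,

$$\sum_{a\in\mathcal A}(\delta_a^2+\varepsilon_a^2)+\sum_{a\notin\mathcal A}(1+|\delta_a|+|\varepsilon_a|)\le CK\mathcal D.\tag{10}$$

The $\delta_a$ and the $\varepsilon_a$ each sum to zero. So their sums over $\mathcal A$ are also $O(K\mathcal D)$.

*The second term of (3).* We have

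$$\|\Pi\operatorname{diag}(c)\Pi\|^2=\sum c_a^2-2\sum p_ac_a^2+\Big(\sum p_ac_a\Big)^2\le\sum c_a^2-2\sum p_ac_a+1.$$

By (10) with $\pi=u$, this is at most $K-1+CK\,\mathrm{KL}(p\|u)$. So, by (7), the second term of (3) is at most

$$(K-1)\gamma_1/4+\mathcal R+CK^{-1/20}\gamma_1^{-1}\mathrm{KL}(p\|u).\tag{11}$$

*The first term of (3).* Let $D^p$ be the function $D$ for the present variances, and keep the letter $D$ for that of $\Phi^\gamma$. Let $W$ be as in (4), and let a subscript $\mathcal A$ set the other coordinates to zero. By Lemma 5 and (10),

$$D^p(W)\ge D^p(W_{\mathcal A})=D(W_{\mathcal A}),\qquad\mathbb ED(W^0_{\mathcal A})\ge\mathbb ED(W^0)-CK^{-1/20}\mathcal D.\tag{12}$$

The second inequality is obtained by deleting coordinates one at a time.

It remains to compare $W_{\mathcal A}$ with $W^0_{\mathcal A}$. For $a\in\mathcal A$, write

$$\log(W_a/W_a^0)=\omega_a=\alpha_a+\beta_aZ_a,\qquad\alpha_a=\log(1+\delta_a)-\tfrac12(\sigma_a^2-\sigma^2),\quad\beta_a=\sigma_a-\sigma.$$

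The coefficients are fixed smooth functions of $(\delta_a,\varepsilon_a)$ that vanish at the origin. Their first and second derivatives are $O(L)$. Hence, summing over $\mathcal A$,

$$\Big|\sum\alpha_a\Big|+\Big|\sum\beta_a\Big|+\sum(\alpha_a^2+\beta_a^2)\le CL^2K\mathcal D.\tag{13}$$

For $\lambda\in[0,1]$, let $\psi(\lambda)=\mathbb ED\big((W^0_ae^{\lambda\omega_a})_{a\in\mathcal A}\big)$. Part 4 of Lemma 5 applies along the whole path: the means are at most $2/K$ by Hölder's inequality, and $\sigma_a(\lambda)=\sigma+\lambda\beta_a$ lies between $\sigma$ and $\sigma_a$.

At $\lambda=0$, symmetry makes $\mathbb E\,\partial_aD$ and $\mathbb E[Z_a\partial_aD]$ independent of $a\in\mathcal A$. Thus

$$|\psi'(0)|\le C\sqrt L\,K^{-21/20}\Big(\Big|\sum\alpha_a\Big|+\Big|\sum\beta_a\Big|\Big).$$

For the second derivative, part 2 of Lemma 5 gives

$$\psi''(\lambda)=\mathbb E\sum_{a,b}\omega_a\omega_b\,\partial_a\partial_bD\ge\sum_a\mathbb E\big[\omega_a^2\,(2\partial_a^2D-\partial_aD)\big].$$

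Gaussian integration by parts gives

$$\mathbb E[\omega_a^2\,\partial_a^2D]=\sigma_a(\lambda)^{-1}\,\mathbb E\big[(Z_a\omega_a^2-2\beta_a\omega_a)\,\partial_aD\big].$$

So parts 3 and 4 yield $\psi''\ge-CL^{3/2}K^{-21/20}\sum(\alpha_a^2+\beta_a^2)$. Together with (12) and (13), this proves

$$\mathbb ED^p(W)\ge\mathbb ED(W^0)-\eta\,\mathcal D,\qquad\eta=CL^4K^{-1/20}.$$

By (4) and $\mathbb ED(W^0)\le\frac12$, we obtain, for $h=\gamma_1^{-1}\log\pi$,

$$\gamma_1\big[\Phi_0(h)-\langle\pi,h\rangle\big]\le L+\log\big(1-\mathbb ED(W^0)\big)-\mathrm{KL}(\pi\|u)+2\eta\,\mathcal D.$$

Finally, take $\pi=\pi^y$, average over $y$, and combine with (11). By (1) and (5),

$$M_n(P)\le\mathcal P(\gamma)-(1-C\eta)\,\gamma_1^{-1}\,\mathrm{KL}(P\|w\otimes u).$$

By (7), $2/\gamma_1=(1+O(K^{-1/40}))\Theta_K$. Taking the infimum over $\gamma$ completes the proof. □

**Remark:** The inequality has no additive error. Its constant term is attained by balanced partitions, by Lemma 4. This is what allows it to exclude an arbitrarily small imbalance at fixed $K$.

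## 4. The Uniformization Effect

In this section, we return to the data of Section 2, and $w$ again denotes the limiting class proportions. Note that $\sum_yw_ym_y=0$.

### 4.1 Exact Uniformization

**Definition 3.** *The **separation** of the classes is*

$$\kappa=\sup_{\nu\ne w}\frac{\|\sum_y\nu_ym_y\|^2}{\mathrm{KL}(\nu\|w)},$$

*where $\nu$ ranges over laws on the classes. For a single class, $\kappa=0$.*

By Pinsker's inequality, $\kappa\le\frac12\max_{y,y'}\|m_y-m_{y'}\|^2$. Equality holds for two classes of equal size.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $K_0$, depending only on $\epsilon$, with the following property. Assume (A1)–(A3), let the distance be cohesive, and let*

$$K\ge K_0,\qquad\kappa\le(1-\epsilon)\sqrt{K/\log K}.$$

*Then, uniformly over optimal partitions,*

$$P(y,a)\to w_y/K\quad\text{in probability, for all }y\text{ and }a.$$

*The same holds for partitions whose objective is within $o(\rho)$ of the optimum.*

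**Proof:** Put $\mathrm{Sig}(P)=\mathbb E\|\mathbb E[m_Y\mid A]\|^2$. By (A2), $\sum_a|S_a|\|\bar\mu_{S_a}\|^2=\rho\,(\mathrm{Sig}(P)+o(1))$ uniformly. There are only polynomially many tables, and the maximum of $H$ for each has Gaussian concentration at scale $\sqrt n$. So Lemmas 1 and 2, together with $g\le1$, give for any deterministic set $\mathcal T$ of tables

$$\max_{\mathcal S:\,P\in\mathcal T}\frac{J(\mathcal S)-Kd}{\rho}\le\max_{P\in\mathcal T}\big[2M_n(P)+\mathrm{Sig}(P)\big]+o_{\mathbb P}(1).\tag{14}$$

If all the tables in $\mathcal T$ are balanced, then (14) is an equality. Indeed, $d\,(g(|S_a|)-1)$ is then either zero or $O(d/n)=o(\rho)$. By Lemma 4, the optimal value of $(J-Kd)/\rho$ is therefore at least $2\mathcal E_K-o_{\mathbb P}(1)$.

On the other hand, Definition 3 gives $\mathrm{Sig}(P)\le\kappa\,\mathrm{KL}(P\|w\otimes u)$. Choose $K_0$ so that Theorem 2 applies with $\eta_K\le\epsilon/2$ for all $K\ge K_0$. Fix $\delta>0$, and let $\mathcal T=\{P:\mathrm{KL}(P\|w\otimes u)\ge\delta\}$. Replacing the exact class proportions by their limits changes this divergence by $o(1)$. So the right side of (14) is at most

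$$2\mathcal E_K-\tfrac12\epsilon\,\Theta_K\,\delta+o_{\mathbb P}(1).$$

With probability tending to one, no partition with table in $\mathcal T$ is within $o(\rho)$ of the optimum. As $\delta$ is arbitrary, the theorem follows. □

**Remark:** The classes need not be hard to find. Take two equal classes with $\|m_1-m_2\|^2=\Theta_K$. The Gram matrix minus $dI$ is a rank-one matrix of norm about $\rho\Theta_K/4$, plus a perturbation of norm $O(\rho)$ with a constant independent of $K$. By the Davis–Kahan theorem, the signs of its leading eigenvector misclassify a fraction $O(\log K/K)$ of the objects. Yet every optimal K-means cluster is asymptotically half one class and half the other.

### 4.2 The Role of the Centroid Distance

Here we show that the threshold in Theorem 3 is sharp, and we describe the optimum beyond it. We first need an approximate converse to Theorem 2. Its proof combines a second moment estimate with concentration, as in Frieze [8].

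**Lemma 7.** *Fix $r$ and $c_0>0$. Let balanced tables $P_n$ converge to a table $P$ with $P(y\mid a)\ge c_0$ for all $y,a$. Then*

$$\liminf_n2M_n(P_n)\ge2\sqrt{KL}-\Theta_K\big(I(Y;A)+o_K(1)\big),$$

*where $o_K(1)\to0$ as $K\to\infty$, uniformly in $P$.*

**Proof:** We choose the clusters one at a time, each with its prescribed class counts. Remove any fixed admissible $S_1,\dots,S_{a-1}$. Let $E_a$ be the expected maximum of $\sqrt{n/2}\sum_{b\ge a}\Gamma(S_b)$ over admissible partitions of the rest. It does not depend on the sets removed, and $E_a\ge0$.

Let $s=|S_a|=n/K+O(1)$, and let $e^{s\ell_a}$ be the number of candidates for $S_a$. Counting partitions gives

$$K^{-1}\sum_a\ell_a=L-I(Y;A)+o(1),\qquad0\le\ell_a\le L+2.$$

Suppose $a\le K(1-L^{-2})$. Each class then has at least $c_0n/(2L^2)$ objects left. So a uniform candidate contains any $i$ given objects with probability at most $(CL^2/K)^i$. In particular, $\ell_a=L+O(\log L)$.

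Put $\ell=\ell_a-L^{-1/2}$, and let $\mathcal N$ count the candidates with $\Gamma(S)\ge\sqrt{2s\ell}$. Let $x=|S\cap S'|/s$ for two independent uniform candidates. The Gaussian tail bound for $\Gamma(S)+\Gamma(S')$ gives

$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le e^{o(n)}\,\mathbb E\exp\Big(s\ell\,\frac{2x^2}{1+x^2}\Big).$$

We bound the contributions to the last expectation in three ranges.

- If $x\le K^{-3/4}$, the exponent is $O(nLK^{-5/2})$.
- If $K^{-3/4}\le x\le\frac12$, the value $x$ has probability at most $\exp(-sx(L-C\log L+\log x))$. The exponent is at most $sx\ell\min(\frac45,2x)$. Treating $x\le0.1$ and $x\ge0.1$ separately, each value contributes at most one for large $K$.
- If $x=1-t\ge\frac12$, the probability is at most
$$\binom s{ts}\binom n{ts}e^{-s\ell_a}\le\exp\big(-s[x\ell_a-Ct\log L-2t\log(e/t)]\big).$$
Since $2x^2/(1+x^2)\le x-t^2/4$, the exponent is at most $s[x\ell_a-\frac12L^{-1/2}-Lt^2/5]$. Also $Ct\log L+2t\log(e/t)-Lt^2/5\le C'(\log L)^2/L$. So each value again contributes at most one.

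Now count only those candidates for which, in addition, the maximum over the remaining objects reaches its median. That event is independent of $\Gamma(S)$. The first moment thus drops by at most a factor of two, and the second moment does not increase. So such a candidate exists with probability at least $\exp(-CnLK^{-5/2}-o(n))$.

The maximum defining $E_a$ exceeds its mean by $t$ with probability at most $e^{-t^2/(nK)}$, and means and medians differ by $o(n)$. Hence

$$E_a\ge E_{a+1}+n\sqrt{\ell/K}-Cn\sqrt L\,K^{-3/4}-o(n).$$

Sum over $a\le K(1-L^{-2})$, using $\sqrt\ell=(L+\ell)/(2\sqrt L)-O((\log L)^2L^{-3/2})$. This gives

$$E_1/n\ge\tfrac12\Theta_K\big(2L-I(Y;A)-O(L^{-1/2})\big)-C\sqrt L\,K^{1/4}-o(1),$$

which proves the lemma. □

**Theorem 4.** *Fix $w$ and vectors $\tilde m_y$ with $\sum_yw_y\tilde m_y=0$. For a table with class law $w$, put*

$$\mathcal V(P)=\mathbb E\|\mathbb E[\tilde m_Y\mid A]\|^2-I(Y;A).$$

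*Let $\mathcal V^*$ be its supremum over such tables with any finite number of clusters. Assume (A1)–(A3) with $m_y=\sqrt{\Theta_K}\,\tilde m_y$, and let the distance be cohesive. For every $\epsilon>0$ and all $K\ge K_1(w,\tilde m,\epsilon)$, with probability tending to one, every optimal partition satisfies*

$$\mathrm{KL}(p\|u)\le\epsilon,\qquad\mathcal V(P)\ge\mathcal V^*-\epsilon.$$

*Moreover, $\mathcal V^*>0$ if and only if $\kappa/\Theta_K>1$. In that case, the conclusion of Theorem 3 fails for all large $K$.*

**Proof:** Choose a table with $\mathcal V>\mathcal V^*-\epsilon/4$. By mixing it slightly with a product table, we may assume that all its conditional laws $\nu_b=P(\cdot\mid b)$ are positive. Let their weights be $\alpha_b$.

Form $K$ equal clusters, of which $\lfloor K\alpha_b\rfloor$ have composition $\nu_b$. Give the boundedly many remaining clusters the leftover mixture of the $\nu_b$. This changes $\mathcal V$ by $o_K(1)$. By Lemma 7 and the equality case of (14), the optimal value of $(J-Kd)/\rho$ is, for large $K$, at least

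$$2\sqrt{KL}+\Theta_K(\mathcal V^*-\epsilon/3)-o_{\mathbb P}(1).$$

By Theorem 2, (1) and (6), every table satisfies

$$2M_n(P)+\mathrm{Sig}(P)\le2\sqrt{KL}+\Theta_K\big[\mathcal V(P)-(1-\eta_K)\mathrm{KL}(p\|u)+\eta_K\log r\big].$$

Here $\mathcal V$ is given by the same formula for empirical tables, and $\mathcal V(P)\le\mathcal V^*+o(1)$ by compactness. If either asserted inequality fails, the bracket is at most $\mathcal V^*-\epsilon/2$ for large $K$ and $n$. So (14) excludes such tables.

The ratio $\kappa/\Theta_K$ is the separation of the vectors $\tilde m_y$. If it is at most one, then $\mathcal V\le0$. Otherwise, some $\nu$ has $\|\sum\nu_y\tilde m_y\|^2>\mathrm{KL}(\nu\|w)$. Take one cluster of small weight $\delta$ and composition $\nu$, and a second of composition $w+O(\delta)$. The first contributes a positive multiple of $\delta$ to $\mathcal V$, and the second contributes $O(\delta^2)$. So $\mathcal V^*>0$, whereas $\mathcal V(w\otimes u)=0$. □

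**Remark:** Maximizing $\mathcal V$ is the same as minimizing $\mathbb E\|m_Y-\mathbb E[m_Y\mid A]\|^2+\Theta_KI(Y;A)$. This is the rate–distortion functional used in deterministic annealing [20]. Thus the noise makes hard K-means act on the class centroids like soft clustering at temperature $\sqrt{K/\log K}$.

### 4.3 Consequences for Cluster Validity

Under the hypotheses of Theorem 3, the coefficient of variation of the cluster sizes tends to zero. The Entropy measure, which is the conditional entropy of $Y$ given $A$, tends to the entropy $\mathrm{Ent}(w)$ of the class proportions. The Variation of Information tends to $\mathrm{Ent}(w)+\log K$. Both scores therefore improve as the classes become more skewed, although the partition says nothing about them. This agrees with the trend reported in [21] for the Euclidean distance.

## 5. Related Work

Three lines of research are closest to this paper.

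First, the uniformization effect was examined by Xiong, Wu and Chen [22] for the Euclidean distance. It was extended in [21] to the family that includes the Bregman divergences of Banerjee et al. [2]. Keefe and Marron [15] describe its consequences for significance testing. In fixed dimension, Graf, Luschgy and Pagès [11] proved, for a large class of densities, that optimal cells meeting a fixed interior compact set have mass of order $1/K$. That result concerns the population problem and gives comparable sizes. Theorem 3 concerns samples and gives equal sizes.

Second, thresholds for clustering high-dimensional Gaussian mixtures were obtained by Banks et al. [3] and by Even, Giraud and Verzelen [7]. The latter show that exact K-means succeeds at the optimal order of separation for $K$ balanced classes. Our results identify the optimum below a threshold, for arbitrary class proportions. Lederman et al. [17] show that Lloyd's algorithm can stop at almost any partition in high dimension, which is a reason to study the optimum itself. The single-cluster problem in Lemma 7 is closely related to the large submatrix problem studied in [10].

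Finally, equality of cluster sizes is known in spin glass theory as color symmetry. For the Potts spin glass, Kim [16] proved it at high temperature, and Chen [6] proved it after adding an antiferromagnetic interaction. Mourrat [18] showed that it fails in the original model when there are many colors. Theorem 2 shows that, with the K-means normalization $1/|S_a|$, it holds for many colors even at zero temperature. Our proof relies on Guerra's bound [13, 19], the formula of Bates and Sohn [4], and the control representation of [1, 14]. A discontinuous order parameter for the Potts glass, of the kind established in Lemma 6, was predicted by Gross, Kanter and Sompolinsky [12].

## 6. Conclusions

In this paper, we studied optimal K-means partitions under assumptions (A1)–(A3). For cohesive distances and large fixed $K$, we proved that the clusters are asymptotically equal in size and independent of the classes, up to a separation threshold. For a fixed class configuration, this threshold is sharp as $K\to\infty$. For fragmenting distances, we proved that the partition is as unbalanced as possible, up to boundedly many objects. Our method does not reach small $K$, dimensions comparable to $n$, or non-separable distances such as the cosine distance.
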